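# Sufficiency and Ancillarity Are Not Enough—A Bayesian Basu Theorem, With a Converse for Unitwise Interweaving

Claude

*Autonomous unpublished manuscript*

The ancillarity–sufficiency interweaving strategy (ASIS) of Yu and Meng rests on an analogy with Basu's theorem: a sufficient and an ancillary augmentation ought to be nearly independent a posteriori, given what they share. This article determines when they are exactly so. Suppose that the reparameterization acts on each latent unit separately, that supports do not depend on the parameter, that the likelihood is positive, and that the two augmentations determine the parameter with any one unit deleted. Then the independence holds *if and only if* the reparameterizing maps form a locally compact group, up to relabeling and null sets, and the prior is relatively invariant. No smoothness or topology is assumed. For i.i.d. units from a complete family, independence at two sample sizes also forces the second augmentation to be ancillary. In regular smooth i.i.d. models the failure is extreme: unless the maps form a local Lie group, the maximal partial correlation of the two augmentations tends to one. Finally, among smooth, identifiable, transitive models on connected Lie groups, with a relatively invariant prior and an equivariant estimator, ASIS gives independent draws at arbitrarily large sample sizes only for products of normal–normal and Poisson–gamma models.

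**Key Words:** Completeness; Data augmentation; Fiducial inference; Haar measure; Maximal partial correlation; Non-centered parameterization; Structural model.

## 1. AN ANALOGY IN SEARCH OF A THEOREM

A hierarchical model can usually be fitted by more than one data augmentation (DA) algorithm (Tanner and Wong 1987). In the centered version, the latent variables $X$ are sufficient for the parameter $\theta$. In the non-centered version, they are replaced by ancillary variables $U$ (Papaspiliopoulos, Roberts, and Sköld 2007). The ASIS of Yu and Meng (2011) passes through both in one iteration, $\theta\to X\to U\to\theta'$. They bounded its geometric rate by

$$\mathcal R^2(\theta,\mathcal N)+\{1-\mathcal R^2(\theta,\mathcal N)\}\,\mathcal R_{\mathcal N}(\theta,X)\,\mathcal R_{\mathcal N}(X,U)\,\mathcal R_{\mathcal N}(\theta,U).\tag{1.1}$$

Here $\mathcal N$ is the information common to $X$ and $U$, $\mathcal R$ is posterior maximal correlation, and $\mathcal R_{\mathcal N}$ is maximal correlation after conditional means given $\mathcal N$ have been subtracted. Their reason for expecting $\mathcal R_{\mathcal N}(X,U)$ to be small was Basu's (1955) theorem. But that theorem conditions on the parameter, whereas the sampler conditions on the data.

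Yu and Meng proved an optimality theorem for ASIS when the maps from $X$ to $U$ form a unimodular group (their Condition C1) and the prior density is multiplicative (Condition C2). They then asked several questions. What is the Bayesian counterpart of Basu's theorem? Why is C2 needed? Does an ancillary–sufficient pair minimize $\mathcal R_{\mathcal N}$? What connects fast computation with fiducial and structural inference?

This article shows that these questions have a common answer. We say that a pair has the *Basu property* if $\mathcal R_{\mathcal N}(X,U)=0$. Our main result, Theorem 2, concerns maps that transform each latent unit separately, under a common-support condition and with one unit to spare. It says that an ancillary–sufficient pair has the Basu property exactly when the model is a structural model on a locally compact group and the prior satisfies C2. The group and its topology are conclusions of the theorem. Theorem 3 shows that regular smooth i.i.d. models without local group structure do not have the property even approximately, since $\mathcal R_{\mathcal N}(X,U)\to1$. Theorem 4 finds all regular transitive structural models in which, under such a prior, the independent draws of Yu and Meng's one-observation example survive replication.

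The passage *from* a group *to* good inferential and computational behavior is classical. See Hora and Buehler (1966) and Fraser (1968) for inference, and Liu and Wu (1999), Hobert and Marchev (2008), and Hobert and Román (2011) for computation. Our contribution is the reverse passage. Its closest ancestor is the theorem of Lindley (1958) that, for a smooth model with a scalar parameter and a scalar sufficient statistic, the fiducial distribution is a posterior only in transformed location families. Brillinger (1963) gave differential conditions for Lie group invariance, and the partitionable functional models of Dawid and Stone (1982) are a set-theoretic relative of the Basu property. The idea that replicating a transformation can force a group goes back to the superposition theorem of Lie and Scheffers (1893). Earlier Bayesian treatments of Basu's theorem (Dawid 1980; Florens, Mouchart, and Rolin 1990) address a different question, the independence of observed statistics. For Gaussian panel models, asymptotic independence of the ASIS draws was shown by Nakakita et al. (2025).

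Section 2 explains the Basu property and gives the easy direction. Section 3 presents the two converses, Section 4 treats independent draws, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. DEFINING AND EXPLAINING THE BASU PROPERTY

### 2.1 TWO AUGMENTATIONS AND THEIR COMMON PART

All spaces are standard Borel and all maps are jointly measurable. The prior $\nu$ is $\sigma$-finite. Given $\theta\in\Theta$, the latent vector $X=(X_1,\dots,X_n)$ has law $P_\theta$. The observed data have density $L(X)$, free of $\theta$, so that $X$ is sufficient. The posterior

$$\Pi(d\theta,dx)\propto L(x)\,P_\theta(dx)\,\nu(d\theta)$$

is assumed proper.

A *partner* of $X$ is $U=h_\theta^{-1}(X)$, where each $h_\theta$ is a bijection of the latent space. It is *ancillary* if its law given $\theta$ is the same for $\nu$-almost every $\theta$. Replacing $h_\theta$ by $h_\theta h_{\theta_0}^{-1}$ changes $U$ by a fixed bijection and has no effect on the sampler. We call this *relabeling*.

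Let $\mathcal N$ be the intersection of the $\Pi$-completions of $\sigma(X)$ and $\sigma(U)$. Write $\mathsf E_\theta,\mathsf E_X,\mathsf E_U,\mathsf E_{\mathcal N}$ for posterior conditional expectations, viewed as projections in $L^2(\Pi)$. Let $\kappa_u$ be the posterior law of $X$ given $U=u$.

Interweaving outputs $\theta'$ and $X'=h_{\theta'}(U)$, and its operator is $\mathsf E_\theta\mathsf E_X\mathsf E_U$. No draw conditional on $X$ or on $U$ can change $\mathcal N$. The natural benchmark is therefore the *ideal algorithm* $\mathsf E_\theta\mathsf E_{\mathcal N}$, which is DA with augmentation $\mathcal N$. Its rate is $\mathcal R^2(\theta,\mathcal N)$, and its lag-one autocovariance for $\phi(\theta)$ is $\operatorname{var}(\mathsf E_{\mathcal N}\phi)$. By both measures it is at least as good as DA with any augmentation that determines $\mathcal N$, including $X$ and $U$.

**Lemma 1.** *The following are equivalent:*

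(a) *the Basu property holds, that is, $X$ and $U$ are a posteriori independent given $\mathcal N$;*

(b) $\mathsf E_X\mathsf E_U=\mathsf E_U\mathsf E_X$;

(c) *$\kappa_U$ is almost surely a function of $X$.*

*They imply*

(d) *whenever $L$ is multiplied by a function of $X$ bounded away from zero and infinity, interweaving and the ideal algorithm have the same transition law from $\theta$ to $(\theta',X')$.*

*Conversely, (d) implies (a), provided there is no $\mathcal N$-event of positive probability on which $\theta$ and $X$ are conditionally independent given $\mathcal N$.*

Apart from that degenerate case, then, the Basu property is exactly what makes interweaving ideal regardless of the likelihood.

### 2.2 A GROUP DELIVERS THE PROPERTY

A prior on a group is *relatively invariant* if each right translation multiplies it by a constant. On a locally compact group this is Condition C2.

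**Theorem 1.** *Suppose $U$ is ancillary, $\Theta$ is a measurable group with $h_{\theta g}=h_\theta h_g$, and $\nu$ is relatively invariant. Then the Basu property holds for every $L\ge0$ that gives a proper posterior. If $\nu$ is multiplied by a function with values in $[c_1,c_2]\subset(0,\infty)$, then $\mathcal R^2_{\mathcal N}(X,U)\le 1-c_1/c_2$.*

The first assertion isolates the mechanism behind Yu and Meng's optimality theorem. It needs neither differentiability nor unimodularity, so it also covers location–scale models.

### 2.3 SO WHY AN INVARIANT PRIOR?

Let the $X_i$ be i.i.d. $N(\theta,1)$, with prior $\theta\sim N(0,\tau^2)$ and any $L$. Put $w=1+1/(n\tau^2)$. Since $\theta|X\sim N(\bar X/w,1/(nw))$, the quantity $\bar X-w\theta$ is a posteriori independent of $X$. The partner

$$U_i=X_i-w\theta\tag{2.1}$$

is equivalent to this *posterior pivot* together with the contrasts $X_i-\bar X$. It therefore has the Basu property. It is ancillary only in the flat-prior limit $w=1$, where the posterior pivot is also a frequentist pivot.

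A posterior pivot is available quite generally. Suppose $\theta\in\mathbb R^d$ has a conditional density given $X$, and let $V$ be the vector of its successive conditional distribution functions, evaluated at $\theta$. Then $V$ is uniform and independent of $X$. For any statistic $N(X)$, the augmentation $(N,V)$ is independent of $X$ given $N$, and their common part is $\sigma(N)$. Interweaving these two is ideal under any prior. This is a distributional form of the indirect residual augmentation of Xu, Meng, and Yu (2013).

However, $V$ involves all the units at once and seldom has a closed form. The appeal of non-centering is that it transforms one unit at a time. We now ask when so simple a partner can do the job.

## 3. THE PROPERTY DELIVERS A GROUP

### 3.1 AN EXACT CHARACTERIZATION

We use three conditions.

**U1 (unitwise maps).** Each $h_\theta$ acts on the $n$ coordinates separately, possibly by a different map on each.

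**U2 (common support).** For all $\theta$, the laws of $X$ and of $U$ given $\theta$ are equivalent to a single product probability measure $\mu$. Also, $L>0$.

**U3 (one unit to spare).** For each $i$, $\theta$ is almost surely a function of the pairs $(U_j,X_j)$, $j\ne i$.

The units may be dependent and need not be identically distributed. The parameter need not be finite-dimensional. If one pair $(U_j,X_j)$ determines $\theta$, then U3 only asks that $n\ge2$.

Let $\mathbb A$ be the group of measurable bijections of the latent space that preserve $\mu$-null sets in both directions, with maps identified when they agree almost everywhere. Under U2 and U3 we may identify $\theta$ with $h_\theta$ and regard $\nu$ as a measure on $\mathbb A$. We say that the maps *fill out a group* if, after relabeling, $\nu$ is carried by a subgroup $G\subset\mathbb A$ that has a second countable locally compact group topology, and $\nu$ is equivalent to Haar measure on $G$.

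We call a one-unit family *complete* if any function with mean zero under $\nu$-almost every $\theta$ vanishes almost everywhere.

**Theorem 2 (A Bayesian Basu theorem).** *Assume U1–U3.*

(i) *If the Basu property holds, then the maps fill out a group $G$.*

(ii) *Suppose $U$ is ancillary. Then the Basu property holds if and only if the maps fill out a group $G$ and the density of $\nu$ with respect to Haar measure is proportional to a continuous homomorphism from $G$ to $(0,\infty)$.*

(iii) *Suppose the units are i.i.d. from a complete family and are transformed by a common map. Consider two different sample sizes satisfying U1–U3, with the same one-unit model, map, and prior. The Basu property holds at both sizes if and only if $U$ is ancillary and the conditions in (ii) hold.*

Part (ii) supplies the link with structural inference. The representation $X=\theta U$, with $\theta$ in a group and $U$ of known distribution, is Fraser's structural model. Under U1–U3 it is the only setting in which an ancillary–sufficient pair has the Basu property, and C2 cannot be weakened. Part (iii) restores all three ingredients of the classical theorem, with ancillarity now a conclusion.

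Neither requirement on the sample size can be dropped. Example (2.1) shows that one sample size is too few in (iii). For U3, take $n=1$, a finite latent space, a uniform prior, and let $h_\theta(u)$ be any Latin square. The posterior probability of $(U,X)=(u,x)$ is proportional to $\Pr(U=u)L(x)$, so the Basu property holds. Yet there are Latin squares of order five that no relabeling turns into a group table.

The theorem also answers the minimization question for a natural class, namely all augmentations that have the same common part with $X$ as $U$ does. When $\theta$ is Euclidean and has a density, Section 2.3 shows that the minimum of $\mathcal R_{\mathcal N}$ over this class is zero. Under U1–U3, the ancillary partner attains it exactly in case (ii).

### 3.2 NOT EVEN APPROXIMATELY

One might hope that a model without group structure merely makes $\mathcal R_{\mathcal N}(X,U)$ small instead of zero. In large samples the opposite happens.

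From here on the pairs $(X_i,Y_i)$ are i.i.d., with densities $p(x|\theta)$ and $f(y|x)$. Thus $L(x)=\prod_i f(Y_i|x_i)$. The same map, still written $h_\theta$, acts on every unit, and the data are generated under a value $\theta_*$. Define the *velocity fields* and their span by

$$v_{\theta,j}=\frac{\partial h_\theta}{\partial\theta_j}\circ h_\theta^{-1},\qquad \mathfrak v_\theta=\operatorname{span}\{v_{\theta,1},\dots,v_{\theta,d}\}.$$

We impose the following regularity conditions.

**S1.** The sets $\Theta\subset\mathbb R^d$ and $\mathcal X\subset\mathbb R^m$ are open, $h$ is smooth, each $h_\theta$ is a diffeomorphism of $\mathcal X$, and $\dim\mathfrak v_\theta=d$. The densities $p$ and $f$ are positive and $C^1$ in $x$. For every $x$ and every $\xi\neq0$, $\xi^\top\nabla_x\log f(y|x)$ is not almost everywhere constant in $y$.

**S2.** The prior has a positive continuous density. The posterior is proper with probability tending to one, and $\Pi(|\theta-\theta_*|>M_n/\sqrt n)\to0$ in probability whenever $M_n\to\infty$.

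**S3.** The family $p(\cdot|\theta)$ is differentiable in quadratic mean at $\theta_*$. For each $\theta$, the law of $(h_{\theta+s}h_\theta^{-1}(X_1),Y_1)$ under $\theta_*$ is differentiable in quadratic mean at $s=0$.

**Theorem 3.** *Under S1–S3, either all the spaces $\mathfrak v_\theta$ equal a single $d$-dimensional Lie algebra, or $\mathcal R_{\mathcal N}(X,U)\to1$ in probability.*

The first alternative says that the maps, after relabeling, form a local Lie group. Ancillarity is not assumed.

To illustrate, let $Y_i|X_i\sim N(X_i,1)$ and $\theta>0$. If $X_i\sim N(\theta,\theta^2)$ and $U_i=X_i/\theta$, a flat prior gives $\mathcal R_{\mathcal N}(X,U)=0$ for all $n\ge2$, by Theorem 1. Now let $X_i\sim N(\theta,\theta)$ and $U_i=(X_i-\theta)/\sqrt\theta$. The velocity field is $(x+\theta)/(2\theta)$, whose span varies with $\theta$. For any proper prior with a positive continuous density, S2 follows from the Bernstein–von Mises theorem, and $\mathcal R_{\mathcal N}(X,U)\to1$. Both pairs are ancillary–sufficient, and they lie at opposite extremes.

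## 4. WHEN ARE THE DRAWS INDEPENDENT?

### 4.1 TWO PERFECT MODELS

With one observation from a location model and a flat prior, $\mathcal N$ is trivial and ASIS gives independent draws whatever the error distributions. With more observations, $\mathcal N$ contains the contrasts $X_i-X_1$, and these usually carry posterior information about $\theta$. Two models escape this problem:

$$X_i\sim N_r(\theta,\Sigma),\qquad T_i|X_i\sim N_r(X_i,I);\tag{4.1}$$

$$e^{X_i-\theta}\sim\operatorname{Gamma}(\alpha,1),\qquad T_i|X_i\sim\operatorname{Poisson}(e^{X_i}).\tag{4.2}$$

Consider (4.2) with prior $e^{s\theta}d\theta$ and $U_i=X_i-\theta$. The draw given $X$ makes $\sum_i e^{U_i}$ a fresh $\operatorname{Gamma}(n\alpha-s,1)$ variable. The draw given $U$ makes $e^{\theta'}\sum_ie^{U_i}$ a fresh $\operatorname{Gamma}(\sum_iT_i+s,1)$ variable. Their ratio $e^{\theta'}$ does not depend on the starting point.

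### 4.2 THERE ARE NO OTHERS AMONG REGULAR STRUCTURAL MODELS

Theorem 2 directs attention to structural models, for which we assume the following.

**T1.** $\Theta$ is a connected Lie group of dimension $d\geq1$, acting smoothly and transitively on a manifold $\mathcal X$. We have $X_i=\theta U_i$ with $U_i$ ancillary, and the prior is relatively invariant. For some $k$ there is an equivariant estimator $\hat\theta(x_1,\dots,x_k)$, defined on an invariant set of full measure.

**T2.** $U_i$ has a positive $C^2$ density, and $f(y|x)$ is positive and $C^1$ in $x$. Distinct values of $\theta$ give distinct laws for $X_i$, and distinct values of $x$ give distinct laws for $Y_i$.

**Theorem 4.** *Assume T1 and T2. Suppose that, with positive probability, there are infinitely many $n$ for which the posterior is proper and ASIS produces independent draws of $\theta$. Then there are coordinates in which $\Theta=\mathcal X=\mathbb R^d$ and the action is translation, and there is a statistic $T_i=T(Y_i)$ sufficient for $X_i$, such that the model is a product of independent blocks: one of the form (4.1), with $0\le r\le d$, and $d-r$ of the form (4.2).*

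*Conversely, in every such model ASIS produces independent draws, for every $n$ and almost every dataset with a proper posterior.*

Commutativity of the group, the exponential family form of $f$, and conjugacy of the latent distribution are all conclusions. In particular, the independent draws in Yu and Meng's Cauchy examples do not survive replication. Nor do those in the normal model once the latent variance is also unknown.

When each latent unit has the dimension of the parameter, no group needs to be assumed.

**Corollary 1.** *Let $\Theta=\mathcal X=\mathbb R^d$, and let $h_\theta(u)$ be smooth and a diffeomorphism in each argument. Suppose $U$ is ancillary, the prior has a positive density, and T2 holds. If, with positive probability, $\mathcal R_{\mathcal N}(X,U)=\mathcal R(\theta,\mathcal N)=0$ for infinitely many $n$, then the model has the form in Theorem 4, and in those coordinates the prior is proportional to $e^{s^\top\theta}d\theta$.*

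## 5. LIMITATIONS AND OPEN PROBLEMS

Theorem 2 requires unitwise maps, common supports, and a positive likelihood. Probit and censored models can therefore use Theorem 1, but they fall outside the converse. So do recursive maps, such as the passage from a single autoregressive series to its innovations. A converse for such cases may have to be stated in terms of local groups.

Theorem 3 concerns a factor in the upper bound (1.1). It does not say that ASIS is slow without a group. It says that any success of ASIS there must be explained by something other than a small $\mathcal R_{\mathcal N}(X,U)$.

Similarly, the converse in Lemma 1 concerns the joint output $(\theta',X')$, and Section 4 concerns pairs with the Basu property. We have not excluded that the $\theta$-chain alone could be ideal, or even i.i.d., through cancellation when the property fails. We also do not know how many units already force the conclusion of Theorem 4.

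## APPENDIX: PROOFS

### A.1 PROOF OF LEMMA 1

The operators $\mathsf E_X-\mathsf E_{\mathcal N}$ and $\mathsf E_U-\mathsf E_{\mathcal N}$ project onto the two spaces of residuals. Hence $\mathcal R_{\mathcal N}(X,U)=\|\mathsf E_U\mathsf E_X-\mathsf E_{\mathcal N}\|$. Two orthogonal projections commute exactly when their product is the projection onto the intersection of their ranges, so (a) and (b) are equivalent.

The identity $\mathsf E_U\mathsf E_X=\mathsf E_{\mathcal N}$ says that each $\kappa_U(B)$ is $\mathcal N$-measurable. Since $\kappa_U(B)$ is already a function of $U$, and countably many sets $B$ determine a measure, this is (c). Property (c) persists when the posterior is tilted by a positive function of $X$, which gives (d).

Now assume (d). For bounded $\phi(\theta)$, put $\xi=\mathsf E_X\phi-\mathsf E_{\mathcal N}\phi$. Tilting by $\ell(X)$ changes neither $\mathsf E_X$ nor $\mathcal N$. Taking adjoints in (d), we find that $\xi$ has the same tilted conditional mean given $U$ as given $\mathcal N$. That is,

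$$\mathsf E_U(\ell\xi)\,\mathsf E_{\mathcal N}\ell=\mathsf E_{\mathcal N}(\ell\xi)\,\mathsf E_U\ell.$$

The choice $\ell=1$ gives $\mathsf E_U\xi=\mathsf E_{\mathcal N}\xi=0$. The identity is quadratic in $\ell$ and holds on an open cone, so it holds for all bounded $\ell(X)$. Polarizing at $\xi$ and a bounded $\eta(X)$ gives

$$\mathsf E_U(\xi^2)\,\mathsf E_{\mathcal N}\eta=\mathsf E_{\mathcal N}(\xi^2)\,\mathsf E_U\eta.$$

Taking $\eta=1$ shows that $\mathsf E_U\xi^2=\mathsf E_{\mathcal N}\xi^2$. Therefore $\mathsf E_U\eta=\mathsf E_{\mathcal N}\eta$ on $\{\mathsf E_{\mathcal N}\xi^2>0\}$. By the proviso, these events cover almost everything as $\phi$ runs through a countable measure-determining class. This proves (a). ∎

### A.2 PROOF OF THEOREM 1

By ancillarity,

$$\kappa_u(B)=\frac{\int 1_B(h_\theta u)L(h_\theta u)\,\nu(d\theta)}{\int L(h_\theta u)\,\nu(d\theta)}.\tag{A.1}$$

Replacing $u$ by $h_gu$ multiplies numerator and denominator by the same constant, so $\kappa_{h_gu}=\kappa_u$. With $g=\theta$ and $u=U$ this reads $\kappa_U=\kappa_X$, which is Lemma 1(c).

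Let $\Pi'$ be the posterior under the modified prior. Then $c_1/z\le d\Pi'/d\Pi\le c_2/z$ for a constant $z$. Let $\eta$ range over functions of $U$ and $\zeta$ over $\mathcal N$-measurable variables. For square integrable $\phi(X)$,

$$\inf_\eta\Pi'(\phi-\eta)^2\ \ge\ \frac{c_1}{z}\inf_\eta\Pi(\phi-\eta)^2\ =\ \frac{c_1}{z}\inf_\zeta\Pi(\phi-\zeta)^2\ \ge\ \frac{c_1}{c_2}\inf_\zeta\Pi'(\phi-\zeta)^2.$$

This says that $1-\mathcal R^2_{\mathcal N}(X,U)\ge c_1/c_2$ under $\Pi'$. ∎

### A.3 PROOF OF THEOREM 2

We use some standard facts (Kechris 1995, secs. 15 and 17). The group $\mathbb A$ is Polish, and its Borel sets are generated by the functions $g\mapsto\mu(A\cap g^{-1}B)$. Injective Borel maps have Borel images and inverses. Equivalence of probability measures is a Borel relation. We also use the following result.

**Mackey–Weil theorem** (Mackey 1957, sec. 7). *If a standard Borel group carries a nonzero $\sigma$-finite measure whose null sets are preserved by all right translations, then it has a second countable locally compact group topology with the same Borel sets, and the measure is equivalent to Haar measure.*

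In such a group, a conull subgroup is the whole group, and Borel homomorphisms into $(0,\infty)$ are continuous.

Let $q(\theta,u)>0$ be the density of $U$ given $\theta$ with respect to $\mu$. By U2, the posterior of $(\theta,U)$ is equivalent to $\nu\otimes\mu$, and

$$\Pi(d\theta|u)=Z(u)^{-1}L(h_\theta u)\,q(\theta,u)\,\nu(d\theta).\tag{A.2}$$

The measure $\kappa_u$ is the image of (A.2) under $\theta\mapsto h_\theta u$.

By U3 there are $\Theta$-valued functions $\tau_i(u,x)$, not involving $(u_i,x_i)$, with $\tau_i(u,h_\theta u)=\theta$ almost everywhere. Discard a null set of parameters, adjusting the $\tau_i$ accordingly, so that this holds for every $\theta$ and $\mu$-almost every $u$. Then $\theta\mapsto h_\theta$ is a Borel injection into $\mathbb A$.

*Step 1: invariance of $\kappa$.* Assume the Basu property. By Lemma 1(c) and Fubini's theorem, there are a measure-valued function $F$ and a conull set $\Theta_1$ such that $\kappa=F\circ h_\theta$ almost everywhere, for each $\theta\in\Theta_1$. Relabel using some $\theta_0\in\Theta_1$, which preserves U1–U3. Then $h_{\theta_0}$ is the identity and $\kappa=F$ almost everywhere. Hence, for every $g\in\Theta_1$,

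$$\kappa_{h_gu}=\kappa_u\quad\text{for $\mu$-almost every }u.\tag{A.3}$$

*Step 2: closure under composition.* Fix $g\in\Theta_1$. For almost every $u$, the measure $\kappa_u$ is carried by

$$B_u=\{x:\ \tau_1(u,x)=\dots=\tau_n(u,x)\ \text{ and }\ x=h_{\tau_1(u,x)}u\}.$$

By (A.3), so is $\kappa_{h_gu}$. The weights in (A.2) are positive, so $h_\theta h_gu\in B_u$ for almost every $(\theta,u)$.

Let $t(\theta,u)$ be the common value of the $\tau_i(u,h_\theta h_gu)$. By U1, the $i$th of these expressions does not involve $u_i$. Embed $\Theta$ in $[0,1]$ and integrate out $u_1,\dots,u_n$ in turn. Since $\mu$ is a product measure, none of these operations changes $t$, up to null sets. Thus $t(\theta,u)=t(\theta)$ almost everywhere, and

$$h_\theta h_g=h_{t(\theta)}\ \text{ in }\mathbb A,\qquad\text{for $\nu$-almost every }\theta.$$

We write $t(\theta)=\theta g$. Applying the map $x\mapsto\tau_1(u,x)$ to both sides of (A.3) shows that, for almost every $u$,

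$$\text{the map }\theta\mapsto\theta g\text{ carries }\Pi(d\theta|h_gu)\text{ to }\Pi(d\theta|u).\tag{A.4}$$

Both measures are equivalent to $\nu$. Hence right translation by $g$ preserves the measure class of $\nu$.

*Step 3: proof of (i).* Let $G$ consist of all elements of $\mathbb A$ whose right translations preserve the class of $\nu$. This is a subgroup. It is Borel, as one sees by replacing $\nu$ with an equivalent probability measure. It contains $\Theta_1$, so it carries $\nu$. The Mackey–Weil theorem gives (i).

*Step 4: proof of (ii).* Let $p_0>0$ be the density of $\nu$ with respect to right Haar measure. In (A.4) the likelihood factors cancel. What remains is that, for $g\in\Theta_1$ and almost every $(\theta,u)$,

$$p_0(\theta)\,q(\theta,h_gu)\,Z(u)=p_0(\theta g)\,q(\theta g,u)\,Z(h_gu).\tag{A.5}$$

If $U$ is ancillary, we may take $q$ free of $\theta$. Then $p_0(\theta g)/p_0(\theta)$ is almost everywhere a constant $\chi(g)$. The elements $g$ with this property form a conull subgroup, hence all of $G$. The function $\chi$ is a Borel homomorphism, hence continuous. By Fubini's theorem, $p_0\propto\chi$ almost everywhere. (Using left Haar measure only multiplies $\chi$ by another continuous homomorphism.)

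For the converse, fix $g$. The identity $h_\theta h_gu=h_{\theta g}u$ holds for almost every $(\theta,u)$, so (A.1) gives $\kappa_{h_gu}=\kappa_u$ for almost every $u$. By Fubini's theorem, $\kappa_U=\kappa_X$ almost surely, and Lemma 1 applies.

*Step 5: proof of (iii).* Sufficiency follows from (ii). For necessity, use the same $\theta_0$ at both sample sizes. Every element of $G$ is a quotient of two maps $h_\theta$, so it acts in the same way on every unit. Thus $G$ and $p_0$ are the same at both sizes.

Write $q(\theta,u)=\prod_iq_1(\theta,u_i)$, and divide (A.5) at $\theta$ by (A.5) at $\theta'$. For almost every $(g,\theta,\theta')$ we obtain $C\prod_i\rho(u_i)=1$ almost everywhere, where

$$C=\frac{p_0(\theta)\,p_0(\theta'g)}{p_0(\theta')\,p_0(\theta g)},\qquad \rho(u)=\frac{q_1(\theta,h_gu)\,q_1(\theta'g,u)}{q_1(\theta',h_gu)\,q_1(\theta g,u)}.$$

So $\rho$ is almost everywhere constant and $C\rho^n=1$. This holds for two values of $n$, whence $C=\rho=1$. The equation $C=1$ gives $p_0\propto\chi$, as in Step 4.

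Put $\phi(x)=q_1(\theta,h_{\theta'}^{-1}x)/q_1(\theta',h_{\theta'}^{-1}x)$. Under the parameter value $\theta'g$ we have $h_{\theta'}^{-1}X_1=h_gU_1$. Since $\rho=1$,

$$\phi(X_1)=\frac{q_1(\theta g,U_1)}{q_1(\theta'g,U_1)},$$

which has mean one. As $g$ ranges over a conull set, so does $\theta'g$. Completeness gives $\phi=1$ almost everywhere. Hence $q_1(\theta,\cdot)=q_1(\theta',\cdot)$ for almost every $(\theta,\theta')$, and $U$ is ancillary. ∎

### A.4 PROOF OF THEOREM 3

Differentiate $\partial_jh_\theta=v_{\theta,j}\circ h_\theta$ in $\theta_i$ and equate mixed partial derivatives. This gives $[v_{\theta,i},v_{\theta,j}]=\partial_jv_{\theta,i}-\partial_iv_{\theta,j}$. If $\mathfrak v_\theta$ is constant, the right side belongs to it, so it is a Lie algebra.

Otherwise, since all the spaces have dimension $d$, some $w=v_{\theta_1,j}$ lies outside $\mathfrak v_{\theta_*}$. Relabel so that $h_{\theta_*}$ is the identity, which leaves the velocity fields unchanged. Let $\Lambda$ be the law of $(X_1,Y_1)$ under $\theta_*$.

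*Step 1: posterior and sampling probabilities.* For events $A_n$ concerning $(X,Y)$, we claim that

$$\Lambda^n(A_n)\to0\iff\Pi(A_n)\to0\text{ in probability}.\tag{A.6}$$

Let $B_M$ be the ball of radius $M/\sqrt n$ about $\theta_*$. Let $\Lambda_{n,M}$ be the law of $(X,Y)$ when $\theta$ is drawn from the prior restricted to $B_M$. Differentiability in quadratic mean makes $\Lambda_{n,M}$ and $\Lambda^n$ mutually contiguous (van der Vaart 1998, proof of theorem 10.1). The same then holds for their $Y$-margins. Under $\Lambda_{n,M}$, the conditional probability of $A_n$ given $Y$ is $\Pi(A_n|B_M)$. So for each $M$, $\Lambda^n(A_n)\to0$ if and only if $\Pi(A_n|B_M)\to0$ in probability.

The forward implication in (A.6) now follows from S2 and $\Pi(A_n)\le\Pi(A_n|B_M)+\Pi(B_M^c)$. For the reverse, $\Pi(A_n|B_1)\le\Pi(A_n)/\Pi(B_1)$, so it suffices that $\Pi(B_1)=\Pi(B_1|B_M)\Pi(B_M)$ be bounded away from zero in probability. For large $M$, S2 controls the second factor. The first is $\nu(B_1)/\nu(B_M)$, which tends to $M^{-d}$, times the likelihood ratio of the mutually contiguous $Y$-margins of $\Lambda_{n,1}$ and $\Lambda_{n,M}$. This proves (A.6).

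*Step 2: a function that $X$ and $U$ nearly share.* Call $t(x,y)$ a test function if it is a finite sum of terms $\alpha(x)1_B(y)$, with $\alpha$ smooth and compactly supported.

Suppose a smooth vector field $v$ has $\int v^\top\nabla_xt\,d\Lambda=0$ for all test functions. Integration by parts gives $\operatorname{div}_x\{v(x)p(x|\theta_*)f(y|x)\}=0$ for almost every $y$ and all $x$. Then $v^\top\nabla_x\log f$ is free of $y$, so $v=0$ by S1. By linear algebra, there is therefore a test function with

$$\int v^\top\nabla_xt\,d\Lambda=0\quad(v\in\mathfrak v_{\theta_*}),\qquad\int w^\top\nabla_xt\,d\Lambda=\pi.$$

Put

$$S_n(x)=n^{-1/2}\sum_it(x_i,Y_i),\qquad W_n=e^{\mathrm iS_n},\qquad g_n=h_{\theta_1+e_j/\sqrt n}\,h_{\theta_1}^{-1}.$$

Compact support makes the following Taylor remainders uniform. For $\theta\in B_M$,

$$S_n(U)-S_n(X)=-\sum_l\sqrt n(\theta-\theta_*)_l\,\frac1n\sum_i(v_{\theta_*,l}^\top\nabla_xt)(X_i,Y_i)+O(n^{-1/2}).$$

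The law of large numbers, (A.6), and S2 give

$$\Pi|W_n(X)-W_n(U)|^2\to0\quad\text{in probability}.\tag{A.7}$$

The same expansion along $w$ gives $S_n(g_nX)-S_n(X)\to\pi$ under $\Lambda^n$. Hence

$$|W_n(g_nX)-W_n(X)|\to2\quad\text{in $\Lambda^n$-probability}.\tag{A.8}$$

*Step 3: this function is far from $\mathcal N$.* Every posterior is equivalent to Lebesgue measure on $\Theta\times\mathcal X^n$, so $\mathcal N$ does not depend on the data. A bounded $\mathcal N$-measurable variable has the form $\alpha(X)=\beta(U)$. Thus $\alpha\circ h_\theta=\beta$ almost everywhere, for almost every $\theta$. This extends to every $\theta$, because $\theta\mapsto\alpha\circ h_\theta$ is continuous in $L^1_{\rm loc}$. In particular, $\alpha\circ g_n=\alpha$ almost everywhere.

Let $\bar W_n(X)=\mathsf E_{\mathcal N}W_n(X)$ and $\sigma_n^2=\Pi|W_n(X)-\bar W_n(X)|^2$. We claim that $\sigma_n^2$ is bounded away from zero in probability. If not, then along a subsequence there are $\epsilon_n\to0$ and $\delta>0$ with $\Pr(\sigma_n^2\le\epsilon_n)\ge\delta$. The event

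$$A_n=\{\sigma_n^2\le\epsilon_n,\ |W_n(X)-\bar W_n(X)|>1/2\}$$

has posterior probability at most $4\epsilon_n$. By (A.6), $\Lambda^n(A_n)\to0$. By S3, the law of $(g_nX,Y)$ is contiguous to $\Lambda^n$, so also $\Lambda^n\{(g_nX,Y)\in A_n\}\to0$. Since $\bar W_n(g_nX)=\bar W_n(X)$, we get $|W_n(g_nX)-W_n(X)|\le1$ with probability at least $\delta-o(1)$. This contradicts (A.8).

Finally, let $\xi$ and $\eta$ be the residuals of $W_n(X)$ and $W_n(U)$ given $\mathcal N$. Then

$$\{1-\mathcal R^2_{\mathcal N}(X,U)\}\,\sigma_n^2\le\Pi|\xi-\eta|^2\le\Pi|W_n(X)-W_n(U)|^2,$$

and (A.7) completes the proof. ∎

### A.5 PROOF OF THEOREM 4

By Theorem 1, ASIS is the ideal algorithm. Its draws are therefore independent exactly when $\theta$ and $\mathcal N$ are a posteriori independent. Let $\bar f(y|\theta)$ be the marginal density of $Y_i$. Given $\theta$ and the data, the $X_i$ are independent with laws $\mu_{\theta,Y_i}$, where $\mu_{\theta,y}$ has density $p(x|\theta)f(y|x)/\bar f(y|\theta)$.

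*Sufficiency.* In (4.1) and (4.2), $\mu_{\theta,y}$ is a law free of $\theta$, translated by $(I+\Sigma)^{-1}\theta$ and by $-\log(1+e^{-\theta})$, respectively. So the contrasts $X_i-X_1$ are a posteriori independent of $\theta$. By translation invariance of (A.1), $\kappa_U$ is a function of the contrasts. A bounded $\mathcal N$-measurable $\phi(X)$ equals $\int\phi\,d\kappa_U$, so the contrasts generate $\mathcal N$.

*Necessity, Step 1: the conditional laws lie on one orbit.* Let $E$ be a set of data sequences, of positive probability, on which the hypothesis holds. The variables $D_i=\hat\theta(X_1,\dots,X_k)^{-1}X_i$ are invariant, hence $\mathcal N$-measurable once $n\ge\max(i,k)$. For data in $E$, the conditional law of $(D_i)_{i\ge1}$ is thus the same for almost every $\theta$.

Define $\Lambda_\theta(dy,dx)=\bar f(y|\theta_*)\,dy\,\mu_{\theta,y}(dx)$, and let the group act on its $x$-coordinate. By Fubini's theorem there is a $\theta_0$ such that, for almost every $\theta$, the sequence $(Y_i,D_i)_{i\geq 1}$ has the same law under $\Lambda_\theta^\infty(\cdot|E)$ as under $\Lambda_{\theta_0}^\infty(\cdot|E)$.

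Give the observation space a Polish topology. Under the first law, the empirical distribution of this sequence converges almost surely to $\hat\theta^{-1}\Lambda_\theta$. Under the second it converges to $\hat\theta^{-1}\Lambda_{\theta_0}$. The two orbits therefore meet, and $\Lambda_\theta=\psi\Lambda_{\theta_0}$ for some group element $\psi$.

Shift the parameter so that $\theta_0$ is the identity $e$. For almost every $\theta$ we then have a $\psi$ such that, for almost every $y$ and all $x$,

$$\frac{p(x|\theta)\,f(y|x)}{\bar f(y|\theta)}=\frac{p(x|\psi)\,f(y|\psi^{-1}x)}{\bar f(y|e)}.\tag{A.9}$$

*Step 2: a dimension count.* Let $\Gamma(x)$ be the class of $\log f(\cdot|x)$ in the vector space of measurable functions modulo almost everywhere constant ones. By T2, $\Gamma$ is injective. Put

$$H=\{\psi:\ \Gamma(\psi x)-\Gamma(x)\text{ does not depend on }x\}.$$

This is a subgroup. It is closed because $f$ is continuous in $x$, so it is a Lie subgroup. It contains every $\psi$ that occurs in (A.9).

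Fix $x_0$. For $\psi\in H$, the expression

$$\log\frac{f(y|\psi^{-1}x)\,f(y|x_0)}{f(y|x)\,f(y|\psi^{-1}x_0)}$$

is almost everywhere constant in $y$. By separability and continuity, one null set serves for all $(\psi,x)$. The constant value $\Delta(\psi,x)$ is therefore $C^1$ on $H\times\mathcal X$. With $\Phi_x(\theta)=\log\{p(x|\theta)/p(x_0|\theta)\}$, equation (A.9) gives

$$\Phi_x(\theta)=\Phi_x(\psi)+\Delta(\psi,x)\quad\text{for all }x.\tag{A.10}$$

The differentials of the $\Phi_x$ at $e$ span the cotangent space. Otherwise there is a nontrivial one-parameter subgroup $g_s$ for which $\partial_s\log p(x|g_s)$ at $s=0$ equals a constant $\gamma$. By equivariance the same holds at every $s$, so $p(x|g_s)=e^{\gamma s}p(x|e)$. Then $\gamma=0$, contradicting identifiability.

Choose $x_1,\dots,x_d$ so that $(\Phi_{x_1},\dots,\Phi_{x_d})$ is a diffeomorphism near $e$. By (A.10), a $C^1$ image of $H$ has positive Lebesgue measure in $\mathbb R^d$. Hence $\dim H=d$, and $H=\Theta$ by connectedness.

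*Step 3: an exponential family.* The map $\beta(\psi)=\Gamma(\psi x)-\Gamma(x)$ is a homomorphism from $\Theta$ into a real vector space. If $\psi$ fixes one point, then $\beta(\psi)=0$. If $\beta(\psi)=0$, then $\psi$ fixes every point, so $\psi=e$ by T2. Thus $\Theta$ is abelian, has no torsion, and acts freely. We may therefore take $\Theta=\mathcal X=\mathbb R^d$, acting by translation.

Let $T_j(y)=\log\{f(y|e_j)/f(y|0)\}$. Additivity of $\beta$ gives

$$f(y|x)=f(y|0)\exp\{x^\top T(y)-b(x)\}$$

for rational $x$. By continuity this holds for all $x$, outside one null set of $y$. The cumulant function $b$ is finite everywhere, hence smooth. Its Hessian $B$ is positive definite because $\Gamma$ is injective. So $\nabla b$ is a diffeomorphism onto an open set.

*Step 4: a functional equation.* Write the density of $U_i$ as $e^{-a}$. In (A.9), take logarithms, put $z=x-\psi$ and $\omega=\theta-\psi$, and differentiate in $z$. The result is

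$$\nabla a(z-\omega)+\nabla b(z+\psi)=\nabla a(z)+\nabla b(z)\quad\text{for all }z.\tag{A.11}$$

Setting $z=0$ shows that $\psi=\Psi(\omega)$, where

$$\Psi(\omega)=(\nabla b)^{-1}\{\nabla a(0)+\nabla b(0)-\nabla a(-\omega)\}$$

is $C^1$ on an open set.

Let $\Omega$ be the set of $\omega$ for which $(\omega,\Psi(\omega))$ satisfies (A.11). Its image under $\omega\mapsto\omega+\Psi(\omega)$ is conull. This map sends null sets to null sets, so almost every $\theta$ is the image of a Lebesgue density point of $\Omega$. At a density point we may differentiate (A.11) in $\omega$, which gives

$$\nabla^2a(x)=B(x+\theta)\,\Psi'(\omega)\quad\text{for all }x.$$

The matrix $\Psi'(\omega)$ is invertible. Otherwise $a$ would be affine along all lines in some direction, and $e^{-a}$ would not be integrable. Hence $A=\nabla^2a(0)$ is invertible, and

$$\nabla^2a(x)=B(x+\theta)B(\theta)^{-1}A.$$

By continuity this holds for every $\theta$. Change coordinates linearly so that $B(0)=I$, and compare a general $\theta$ with $\theta=0$. We obtain

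$$\nabla^2a(x)=B(x)A,\qquad B(x+\theta)=B(x)B(\theta).\tag{A.12}$$

*Step 5: solving it.* This last step is akin to the classification of exponential families with affine variance function (Letac 1989). By (A.12), the positive definite matrices $B(x)$ commute. After a rotation they are all diagonal, with entries that are exponentials of linear forms. The mixed partial derivatives of $b$ now vanish, so the $j$th entry depends only on $x_j$. Thus $B(x)=\operatorname{diag}(e^{\lambda_jx_j})$.

Consequently the components of $T$ are independent given $x$. After a constant is subtracted, $T_j\sim N(x_j,1)$ if $\lambda_j=0$, and $T_j/\lambda_j\sim\operatorname{Poisson}(e^{\lambda_jx_j}/\lambda_j^2)$ otherwise.

Both $A$ and $B(x)A$ are symmetric, so $A_{ij}(e^{\lambda_ix_i}-e^{\lambda_jx_j})=0$. For $i\ne j$, this forces $A_{ij}=0$ unless $\lambda_i=\lambda_j=0$. Therefore $a$ is a quadratic in the normal coordinates, plus a term $A_{jj}e^{\lambda_jx_j}/\lambda_j^2-\alpha_j\lambda_jx_j$ for each Poisson coordinate. Integrability makes the quadratic positive definite and gives $A_{jj},\alpha_j>0$. Rescaling the Poisson coordinates and shifting origins yields (4.1) and (4.2). ∎

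### A.6 PROOF OF COROLLARY 1

Conditions U1–U3 hold for $n\ge2$. By Theorem 2, after relabeling, $h_{\theta_0}$ is the identity, and for almost every $(\theta,g)$ there is a $t$ with $h_\theta h_g=h_t$. The equation $h_t(0)=h_\theta h_g(0)$ determines $t$ as a smooth function of $(\theta,g)$. By continuity, $h_\theta h_g=h_t$ for all $(\theta,g)$. Choosing $\theta$ with $h_\theta h_g(0)=0$ gives $t=\theta_0$, so inverses exist, and they are smooth by the implicit function theorem.

The maps thus form a connected Lie group acting freely and transitively, and $X_1$ provides an equivariant estimator. By Theorem 2(ii), the right translations that multiply $\nu$ by a constant form a conull subgroup, hence the whole group. So T1 holds and Theorem 4 applies. The relatively invariant measures on $\mathbb R^d$ are the multiples of $e^{s^\top\theta}d\theta$. ∎

## REFERENCES

Basu, D. (1955), "On Statistics Independent of a Complete Sufficient Statistic," *Sankhyā*, 15, 377–380.

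Brillinger, D. R. (1963), "Necessary and Sufficient Conditions for a Statistical Problem to Be Invariant Under a Lie Group," *The Annals of Mathematical Statistics*, 34, 492–500.

Dawid, A. P. (1980), "Conditional Independence for Statistical Operations," *The Annals of Statistics*, 8, 598–617.

Dawid, A. P., and Stone, M. (1982), "The Functional-Model Basis of Fiducial Inference," *The Annals of Statistics*, 10, 1054–1067.

Florens, J.-P., Mouchart, M., and Rolin, J.-M. (1990), *Elements of Bayesian Statistics*, New York: Marcel Dekker.

Fraser, D. A. S. (1968), *The Structure of Inference*, New York: Wiley.

Hobert, J. P., and Marchev, D. (2008), "A Theoretical Comparison of the Data Augmentation, Marginal Augmentation and PX-DA Algorithms," *The Annals of Statistics*, 36, 532–554.

Hobert, J. P., and Román, J. C. (2011), Comment on Yu and Meng (2011), *Journal of Computational and Graphical Statistics*, 20, 571–580.

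Hora, R. B., and Buehler, R. J. (1966), "Fiducial Theory and Invariant Estimation," *The Annals of Mathematical Statistics*, 37, 643–656.

Kechris, A. S. (1995), *Classical Descriptive Set Theory*, New York: Springer.

Letac, G. (1989), "Le problème de la classification des familles exponentielles naturelles de $\mathbb R^d$ ayant une fonction variance quadratique," in *Probability Measures on Groups IX*, Lecture Notes in Mathematics 1379, Berlin: Springer.

Lie, S., and Scheffers, G. (1893), *Vorlesungen über continuierliche Gruppen*, Leipzig: Teubner.

Lindley, D. V. (1958), "Fiducial Distributions and Bayes' Theorem," *Journal of the Royal Statistical Society, Ser. B*, 20, 102–107.

Liu, J. S., and Wu, Y. N. (1999), "Parameter Expansion for Data Augmentation," *Journal of the American Statistical Association*, 94, 1264–1274.

Mackey, G. W. (1957), "Borel Structure in Groups and Their Duals," *Transactions of the American Mathematical Society*, 85, 134–165.

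Nakakita, M., et al. (2025), "Convergence Rate of Efficient MCMC With Ancillarity-Sufficiency Interweaving Strategy for Panel Data Models," arXiv:2507.18404.

Papaspiliopoulos, O., Roberts, G. O., and Sköld, M. (2007), "A General Framework for the Parametrization of Hierarchical Models," *Statistical Science*, 22, 59–73.

Tanner, M. A., and Wong, W. H. (1987), "The Calculation of Posterior Distributions by Data Augmentation," *Journal of the American Statistical Association*, 82, 528–540.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Xu, X., Meng, X.-L., and Yu, Y. (2013), "Thank God That Regressing Y on X Is Not the Same as Regressing X on Y: Direct and Indirect Residual Augmentations," *Journal of Computational and Graphical Statistics*, 22, 598–622.

Yu, Y., and Meng, X.-L. (2011), "To Center or Not to Center: That Is Not the Question—An Ancillarity–Sufficiency Interweaving Strategy (ASIS) for Boosting MCMC Efficiency," *Journal of Computational and Graphical Statistics*, 20, 531–570.
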